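# On the Necessity of the Newton Step in Second-Order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization finds an $\varepsilon$-second-order stationary point of a nonconvex–strongly-convex bilevel problem in $O(\varepsilon^{-1.5})$ outer iterations. When the lower level is handled by warm-started gradient descent, the known bound on the number of lower-level steps is $O(\varepsilon^{-1.5}\log(1/\varepsilon))$. Bi, Li, Hong and Zhang (2026) removed the logarithm with one lower-level Newton step per iteration, and argued informally that this step is needed. We determine what happens without it. For deterministic methods that evaluate hypergradients and hyper-Hessians only at the gradient descent iterates, the exact lower-level complexity is $\Theta(\varepsilon^{-1.5}\sqrt{\log(1/\varepsilon)})$. We also find the exact complexity for every budget of Newton steps. In particular, the rate $\varepsilon^{-1.5}$ requires $\Omega(\varepsilon^{-1.5})$ of them. The lower bound allows any upper-level rule and holds for a known quadratic lower level. Finally, we show that randomization provably helps: $O(\varepsilon^{-1.5}\log^{1/4}(1/\varepsilon))$ gradient steps suffice in expectation.

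## 1 Introduction

Many problems in hyperparameter tuning, meta-learning and control take the form

$$\min_{x\in\mathbb R^m}\ \Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y} g(x,y),\tag{1.1}$$

where $g(x,\cdot)$ is strongly convex and the hyperfunction $\Phi$ may be nonconvex. We use the following solution concepts.

**Definition 1.1.** A point $x$ is an $\varepsilon$-first-order stationary point ($\varepsilon$-FOSP) if $\|\nabla\Phi(x)\|\le\varepsilon$. It is an $\varepsilon$-second-order stationary point ($\varepsilon$-SOSP) if also $\lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt\varepsilon$.

With exact derivatives, the cubic regularized Newton method (CRN) finds an $\varepsilon$-SOSP in $O(\varepsilon^{-1.5})$ iterations (Nesterov and Polyak, 2006). This is optimal (Carmon et al., 2020). In (1.1) the derivatives depend on the unknown $y^*(x)$. The usual remedy, approximate implicit differentiation, runs warm-started gradient descent on $g$ and substitutes its current iterate into the derivative formulas.

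Bi et al. (2026) analyze two such methods. Their double-loop method DLCRN uses only gradient steps at the lower level and takes $O(\varepsilon^{-1.5}\log(1/\varepsilon))$ of them. Their single-loop method SLCRN follows each gradient step with a Newton step and takes $O(\varepsilon^{-1.5})$ steps in total.

Their explanation for the Newton step is as follows. After an upper-level move of length $r\approx\sqrt\varepsilon$, one gradient step leaves an error of order $r$. This is accurate enough for the Hessian, but the standard analysis of inexact CRN asks for a gradient error of order $r^2$.

This argument shows that one sufficient condition fails. It does not exclude a better upper-level rule, which might extrapolate the lower-level transient or learn to cancel it. We therefore ask: *what is the best rate without the Newton step, and how many Newton steps does the rate $\varepsilon^{-1.5}$ need?*

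### 1.1 Our Contributions

We call a lower-level point a *correction* if it is not obtained as the next gradient descent iterate. Newton steps, tangent predictors and restarts are all corrections. Definition 2.4 gives the precise model.

- **The exact rate without corrections.** We give a deterministic method that uses $O(\varepsilon^{-1.5}\sqrt{\log(1/\varepsilon)})$ gradient steps (Theorem 3.1), and we prove a matching lower bound (Theorem 4.3). To our knowledge, no lower bound above $\varepsilon^{-1.5}$ was known for this class.

- **The exact value of a Newton step.** With at most $B$ corrections, the deterministic complexity is
$$\Theta\Big(\varepsilon^{-1.5}\max\Big\{1,\ \min\Big\{\sqrt{\log(1/\varepsilon)},\ \frac{\varepsilon^{-1.5}}{B+1}\Big\}\Big\}\Big).\tag{1.2}$$
Thus SLCRN uses the fewest Newton steps compatible with its rate, up to a constant. A budget of $\varepsilon^{-1.5}/\sqrt{\log(1/\varepsilon)}$ gives the same order as a budget of zero.

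- **A separation by randomization.** A randomized method with no corrections always returns an $\varepsilon$-SOSP and takes $O(\varepsilon^{-1.5}\log^{1/4}(1/\varepsilon))$ steps in expectation (Theorem 3.2).

### 1.2 Related Work

The closest work is Bi et al. (2026), whose two algorithms both belong to our model. Yang et al. (2026) apply CRN to a penalty surrogate and also pay a logarithm in the inner loops. Their method uses two lower-level sequences, so our lower bound does not cover it.

**Minimax and bilevel optimization.** Luo et al. (2022) study double-loop CRN for minimax problems, and Ma et al. (2026) obtain a single loop through a reformulation. For first-order outer methods, warm starts already remove the inner logarithm (Ji et al., 2021). Our lower bound shows that this fails at second order. Earlier bilevel lower bounds concern condition numbers (Chen et al., 2026) or stochastic oracles that supply an approximation of $y^*(x)$ (Kwon et al., 2024). In our setting the adversary cannot choose the lower-level error, because exact gradient descent on a known quadratic produces it.

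**Lazy derivatives in single-level optimization.** Doikov et al. (2023), Adil et al. (2025) and Wu et al. (2026) study the regime of few Hessians and many gradients. Here the accurate gradient is the expensive object. Updating a gradient by Hessian-vector products along a subdivided step is an idea of Arjevani et al. (2020). Our randomized method also uses stratified sampling and randomized telescoping (Rhee and Glynn, 2015).

The lower bound builds on resisting oracles (Nemirovski and Yudin, 1983), chain functions (Carmon et al., 2020), and the device of hiding bumps between quadrature nodes (Bakhvalov, 1959). Its main new ingredient is Lemma 4.2.

## 2 Second-Order Methods along a Gradient Descent Trajectory

This section states the assumptions and defines the class of methods.

### 2.1 Approximate Hypergradient and Hyper-Hessian

**Assumption 2.1.** The function $f$ is $C^2$, with $\|\nabla f\|\le L_{f,1}$, $\|\nabla^2f\|\le L_{f,2}$, and an $L_{f,3}$-Lipschitz Hessian. The function $g$ is $C^3$ and $\mu_g$-strongly convex in $y$, with $\|\nabla^2_{xy}g\|,\|\nabla^2_{yy}g\|\le L_{g,2}$. The second derivative of $\nabla_yg$ is bounded by $L_{g,3}$ and is $L_{g,4}$-Lipschitz.

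**Assumption 2.2.** $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le D_0$.

The smoothness conditions follow Bi et al. (2026). We omit their bound on $\nabla g$, which no globally strongly convex function satisfies. All constants are fixed and positive, with $L_{g,2}>\mu_g$, and $\varepsilon\le1/2$. We fix a stepsize $\beta\in(0,2/(\mu_g+L_{g,2})]$ and put $q=1-\beta\mu_g\in(0,1)$. Asymptotic notation hides these constants, but never the dimensions or $B$.

At a point $(x,y)$, let

$$v=(\nabla^2_{yy}g)^{-1}\nabla_yf,\qquad Z=\begin{pmatrix}I\\-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g\end{pmatrix}.$$

The approximate derivatives are

$$\widehat\nabla\Phi(x,y)=Z^\top\nabla f,\qquad\widehat\nabla^2\Phi(x,y)=Z^\top\Big(\nabla^2f-\sum_iv_i\nabla^2\partial_{y_i}g\Big)Z.\tag{2.1}$$

The expanded formula printed in Bi et al. (2026) appears to omit the term in $\nabla^3_{yyy}g$. The two formulas agree on our hard instances.

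The following facts are standard; see Appendix A.

**Lemma 2.3.** There is a constant $L\ge1$ such that the following hold, where $\delta=\|y-y^*(x)\|$.

1. The maps $y^*$ and $\nabla^2\Phi$ are $L$-Lipschitz.
2. $\|\widehat\nabla\Phi(x,y)-\nabla\Phi(x)\|\le L\delta$ and $\|\widehat\nabla^2\Phi(x,y)-\nabla^2\Phi(x)\|\le L\delta$.
3. A gradient step on $g(x,\cdot)$ from $y$ lands within $q\delta$ of $y^*(x)$. A Newton step lands within $L\delta^2$.

### 2.2 The Model

**Definition 2.4.** A *trajectory method* knows $g$ completely and keeps a current lower-level point $y$, initially $y_0=0$. Each round $t\ge1$ produces a point $y_t$ in one of two ways.

- In a *gradient round*, the method chooses any $x_t$. The point $y_t=y-\beta\nabla_yg(x_t,y)$ becomes the current point.
- In a *correction*, the method chooses any $y_t$ and decides whether it becomes the current point.

Between rounds, the method may query

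$$\mathbb O(x,y')=\big(f,\ \nabla f,\ \widehat\nabla\Phi,\ \widehat\nabla^2\Phi\big)(x,y')$$

free of charge, for any $x$ and any $y'\in\{y_0,\dots,y_t\}$. It has no other access to $f$. It ends by returning an arbitrary point $x$.

Let $K^*(\varepsilon,B)$ be the least $K$ such that, in every dimension, some deterministic trajectory method with at most $K$ rounds and at most $B$ corrections returns an $\varepsilon$-SOSP of every instance satisfying Assumptions 2.1 and 2.2.

DLCRN makes no corrections, whatever its inner stopping rule. SLCRN alternates gradient rounds and corrections. The free queries and the knowledge of $g$ serve only to strengthen the lower bound. Our algorithms make one query per round, and otherwise use $g$ only for gradient or Newton steps.

## 3 A Cubic Regularized Newton Method with Transported Hypergradients

Along the trajectory, a usable hyper-Hessian costs one round, while a usable hypergradient costs about $\log(1/\varepsilon)$ rounds. We therefore compute the hypergradient rarely and integrate the hyper-Hessian in between. Cutting a step of length $r$ into $\nu$ pieces gives an integration error of $O(r^2/\nu)$. One accurate hypergradient then lasts for $\nu$ steps.

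### 3.1 The Deterministic Algorithm

To *play* $x$ means to make a gradient round with $x_t=x$ and query $\mathbb O(x,y_t)$. For an integer $\nu\ge1$ and a constant $z\ge2$, set

$$D=\frac{2L}{1-q},\quad\bar L=L^2(D+1)^2,\quad M=8z\bar L,\quad r=\frac{\sqrt\varepsilon}{M},\quad h=\frac r\nu,\quad N=\Big\lceil\frac{\log(1/r)}{\beta\mu_g}\Big\rceil.$$

A *waiting refresh* at $x$ plays $x$ for $N$ rounds and sets $G$ to the last hypergradient received. A *Newton refresh* plays $x$ once and sets $G=\widehat\nabla\Phi(x,\hat y)$, where $\hat y$ is the Newton step from the current point. The current point is not replaced by $\hat y$.

> **Algorithm 1 (Transported CRN).**
> Set $x=0$ and play it $t$ times, where $t\ge0$ is least with $q^tD_0\le Dh$. For $k=0,1,2,\dots$:
> 1. If $\nu$ divides $k$, refresh $G$ at $x$.
> 2. Play $x$, let $H$ be the hyper-Hessian received, and compute $s\in\arg\min_s\{G^\top s+\frac12s^\top Hs+\frac M6\|s\|^3\}$.
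> 3. If $\|s\|\le r$, return $x+s$. Otherwise put $\bar s=rs/\|s\|$.
> 4. For $j=0,\dots,\nu-1$: play $x+j\bar s/\nu$, receive the hyper-Hessian $H_j$, and set $G\leftarrow G+H_j\bar s/\nu$.
> 5. Set $x\leftarrow x+\bar s$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 with $z=2$ returns an $\varepsilon$-SOSP within $T=\lfloor\Delta/(\bar Lr^3)\rfloor+1=O(\varepsilon^{-1.5})$ iterations.

1. With waiting refreshes and $\nu=\lceil\sqrt N\rceil$, it uses $O(\varepsilon^{-1.5}\sqrt{\log(1/\varepsilon)})$ rounds and no corrections.
2. With Newton refreshes and $\nu=\lceil T/B\rceil$, where $B\ge1$, it uses $O(\varepsilon^{-1.5}+\varepsilon^{-3}/B)$ rounds and at most $B$ corrections.

### 3.2 Randomization Helps

If the integration errors have mean zero, one hypergradient lasts for $\nu^3$ steps. We make two changes to Algorithm 1.

First, in Step 4, draw $U$ uniformly from $[0,1]$ and an independent integer $\tau\ge0$ with $\Pr(\tau\ge l)=q^l$. Play $x+(j+U)\bar s/\nu$ for $\tau+1$ rounds, receiving $H^{(0)},\dots,H^{(\tau)}$, and use

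$$H_j=H^{(0)}+\sum_{l=1}^\tau q^{-l}\big(H^{(l)}-H^{(l-1)}\big).\tag{3.1}$$

Second, run in *cycles*. A cycle starts with a waiting refresh and lasts at most $\nu^3$ iterations. If $\|s\|\le r$, move to $x+s$ in $\nu$ equally spaced plays and make a waiting refresh there. Return $x+s$ if $\|G\|\le\varepsilon/2$. Otherwise move back to $x$ in the same way and start a new cycle.

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, with $\nu=\lceil N^{1/4}\rceil$ and a constant $z$ depending only on $q$, this method makes no corrections and returns an $\varepsilon$-SOSP with probability one. Its expected number of rounds is $O(\varepsilon^{-1.5}\log^{1/4}(1/\varepsilon))$.

Both theorems are proved in Appendix B.

## 4 A Matching Lower Bound for Deterministic Methods

We first work in units where the target accuracy and the Hessian Lipschitz constant have order one. The initial gap may then be of order $\varepsilon^{-1.5}$. The hard instance is a chain in which progress along one hidden direction creates a slope in the next. We show that a link which uses $O(\sqrt n)$ of the gap can delay the method for about $n$ rounds. For this, the new slope must be hidden from both the hyper-Hessian and the hypergradient.

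Throughout, $C$ denotes an absolute constant, and derivatives are measured in operator norm.

### 4.1 Hyper-Hessians Alone Are Not Enough

The new slope will grow along a staircase that is flat wherever the method has looked.

**Lemma 4.1.** Let $n\ge1$ and $R=1+32\sqrt n$. Given at most $n$ real points, there is a smooth $\psi:\mathbb R\to[0,1]$ such that

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[R,\infty)$;
- $0\le\psi'\le1/8$ and $|\psi''|\le C$;
- $\psi'=0$ at the given points.

### 4.2 Hiding the Hypergradient in the Lower-Level Transient

Let $y=(y^0,\dots,y^d)$, with blocks in $\mathbb R^m$. Put $w^0=y^0-x$ and $w^l=y^l$ for $l\ge1$, and define

$$g(x,y)=\frac{L_{g,2}+\mu_g}4\sum_{l=0}^d\|w^l\|^2-\frac{L_{g,2}-\mu_g}4\sum_{l=0}^{d-1}\langle w^l,w^{l+1}\rangle.\tag{4.1}$$

The spectrum of $\nabla^2_{yy}g$ lies in $[\mu_g,L_{g,2}]$, so $g$ satisfies Assumption 2.1. Also $y^*(x)=(x,0,\dots,0)$. Our $f$ will depend on $y$ only. Then

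$$\Phi(x)=f(x,0,\dots,0),\qquad\widehat\nabla\Phi(x,y)=\nabla_{y^0}f(y),\qquad\widehat\nabla^2\Phi(x,y)=\nabla^2_{y^0y^0}f(y).\tag{4.2}$$

For a unit vector $u\in\mathbb R^m$, let $\xi=\langle u,y^0\rangle$ and $e=(\langle u,y^l\rangle)_{l=1}^d$. We call $e$ the *transient* in direction $u$. Put $c_0=\beta(L_{g,2}+\mu_g)/2\le1$ and $c_1=\beta(L_{g,2}-\mu_g)/4<c_0/2$.

A gradient round changes $\xi$ by $s=-c_0\langle u,w^0\rangle+c_1\langle u,y^1\rangle$. Using this to eliminate $\langle u,w^0\rangle$ from the update of $y^1$ gives

$$e^+=Pe+sv_0.\tag{4.3}$$

Here $v_0=(-c_1/c_0,0,\dots,0)$, and $P$ is tridiagonal with off-diagonal entries $c_1$. Its first diagonal entry is $1-c_0+c_1^2/c_0$ and the others are $1-c_0$. All of them lie in $[0,1]$.

The method controls the increments $s$. Even so, after one sizable increment and a short delay, the transient can be used to cancel any prescribed slopes.

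**Lemma 4.2 (Masking).** There are constants $\Xi,\Upsilon>1$, depending only on $c_1$, with the following property. Let $n'\le n\le d$. Let $s_1,\dots,s_{n'}$ be real numbers with $|s_p|\ge1/n$ for some $p\le n/8$. Set $e_0=0$ and $e_t=Pe_{t-1}+s_tv_0$. Let $a_1,\dots,a_{n'}\in[0,1]$, with $a_t=0$ for $t\le n/2$. Suppose that either

- (a) $|s_t|<\Xi^n$ for all $t\le n'$, or
- (b) for some $t^\circ\le n'$, we have $|s_{t^\circ}|\ge\Xi^n$ and $a_t=0$ for all $t<t^\circ$.

Then there is a smooth $\mathcal M:\mathbb R^d\times\mathbb R\to\mathbb R$ such that

1. $\mathcal M(0,\zeta)=\mathcal M(e,0)=0$ for all $e$ and $\zeta$;
2. $\mathcal M(e_t,\zeta)=a_t\zeta$ for $1\le t\le n'$ and all $\zeta$ near $0$;
3. $\|D^3\mathcal M\|\le C/n^2$, and $\|D\mathcal M\|,\|D^2\mathcal M\|\le C\Upsilon^n/n^2$.

By property 1, the mask does not change $\Phi$. By property 3, its exponential cost falls only on the first two derivatives. After rescaling, these have room to spare by a power of $1/\varepsilon$. We can therefore take $n$ of order $\log(1/\varepsilon)$.

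### 4.3 Main Result

**Theorem 4.3.** There are constants $c,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $B\ge0$. In sufficiently high dimension, a deterministic trajectory method that makes at most $B$ corrections and returns an $\varepsilon$-FOSP of every instance needs at least

$$c\,\varepsilon^{-1.5}\max\Big\{1,\ \min\Big\{\sqrt{\log(1/\varepsilon)},\ \frac{\varepsilon^{-1.5}}{B+1}\Big\}\Big\}$$

rounds. This holds even when $g$ is (4.1) and $f$ depends only on $y$. Together with Theorem 3.1, it shows that $K^*(\varepsilon,B)$ is given by (1.2).

The proofs for this section are in Appendix C.

**Scope.** Theorem 4.3 concerns the class in Definition 2.4. That class has a constant lower-level stepsize and sees $\nabla^2_{yy}f$ only through the hyper-Hessian. A method that multiplies $\nabla^2_{yy}f$ by the Newton direction is computing a linearized correction and lies outside the class. We do not optimize the dependence on the condition number, and we do not know whether the randomized exponent $1/4$ is optimal.

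## A Proof of Results in Section 2

**Proof of Lemma 2.3.** The derivative of $x\mapsto(x,y^*(x))$ is $Z$, which is bounded. Hence $y^*$ is Lipschitz.

Fix $\bar x$ and let $\bar v=v(\bar x,y^*(\bar x))$. Along the graph of $y^*$, we have $\Phi=f-\bar v^\top\nabla_yg$. The $y$-gradient of the right side vanishes at $(\bar x,y^*(\bar x))$. Differentiating twice therefore shows that (2.1) is exact on the graph.

Both expressions in (2.1) are sums of products of bounded Lipschitz maps, so they are Lipschitz. This proves parts 1 and 2.

For part 3, write $\nabla_yg(x,y)=\bar H(y-y^*(x))$, where $\bar H$ is the average of $\nabla^2_{yy}g$ over the segment from $y^*(x)$ to $y$. Then $\|I-\beta\bar H\|\le q$ and $\|I-(\nabla^2_{yy}g(x,y))^{-1}\bar H\|\le L_{g,3}\delta/(2\mu_g)$. ∎

## B Proof of Results in Section 3

### B.1 Technical Lemmas

**Lemma B.1.** In both algorithms, after initialization, every play ends with the current point within $Dh$ of the corresponding lower-level solution. Every refresh at a point $x$ gives $\|G-\nabla\Phi(x)\|\le\bar Lr^2$.

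**Proof.** Consecutive played points differ by at most $2h$, and $q(Dh+2Lh)\le Dh$. This proves the first claim by induction. A waiting refresh has error at most $LDhq^N\le\bar Lr^2$, since $q^N\le r$. A Newton refresh has error at most $L^2D^2h^2\le\bar Lr^2$. ∎

In particular, the matrix in Step 2 always satisfies $\|H-\nabla^2\Phi(x)\|\le\bar Lr$.

**Lemma B.2.** In Step 2, suppose that $\|G-\nabla\Phi(x)\|\le X\bar Lr^2$.

1. If $\|s\|>r$, then $\Phi(x+\bar s)-\Phi(x)\le(X+1-2z)\bar Lr^3$. When $X\le z$, this is at most $-z\bar Lr^3/2$.
2. If $\|s\|\le r$, then $\lambda_{\min}(\nabla^2\Phi(x+s))\ge-\sqrt\varepsilon$. When $X\le z$, also $\|\nabla\Phi(x+s)\|\le\varepsilon/4$.

**Proof.** Put $\theta=M\|s\|/2$. A global minimizer of the cubic model satisfies $(H+\theta I)s=-G$ and $H+\theta I\succeq0$ (Nesterov and Polyak, 2006).

In case 1, let $\alpha=r/\|s\|<1$. Then

$$G^\top\bar s+\tfrac12\bar s^\top H\bar s=-\big(\alpha-\tfrac{\alpha^2}2\big)s^\top(H+\theta I)s-\tfrac{\theta r^2}2\le-\tfrac{Mr^3}4=-2z\bar Lr^3.$$

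The gradient error, the Hessian error and the Taylor remainder add at most $(X+\frac12+\frac16)\bar Lr^3$.

In case 2, the smallest eigenvalue is at least $-(4z+2)\bar Lr\ge-Mr=-\sqrt\varepsilon$. When $X\le z$, the gradient norm is at most $(4z+X+\frac32)\bar Lr^2\le Mr^2\le\varepsilon/4$. ∎

### B.2 Proof of Theorem 3.1

Each substep of Step 4 adds at most $LDh^2+Lh^2/2\le\bar Lh^2$ to the error of $G$. There are at most $\nu^2$ substeps between refreshes, so the error never exceeds $2\bar Lr^2$.

By Lemma B.2, each iteration either returns an $\varepsilon$-SOSP or lowers $\Phi$ by at least $\bar Lr^3$. Hence there are at most $T$ iterations and at most $\lceil T/\nu\rceil$ refreshes.

Initialization takes $O(\log(\nu/\varepsilon))$ rounds. Steps 2 and 4 take at most $T(\nu+1)$ rounds in total. A waiting refresh takes $N$ rounds. A Newton refresh takes two, one of which is a correction. Substituting the two choices of $\nu$ proves both claims. ∎

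### B.3 Proof of Theorem 3.2

Consider one substep, with node $x'=x+(j+U)\bar s/\nu$. Given the past and $U$, the sequence $H^{(l)}$ is deterministic, and $\|H^{(l)}-\nabla^2\Phi(x')\|\le LDhq^l$. Each summand in (3.1) thus has norm at most $2LDh/q$. Since $\mathbb E\tau<\infty$, we may take expectations term by term. The mean of $H_j$ over $\tau$ is $\nabla^2\Phi(x')$.

Averaging also over $U$, the error

$$E_j=H_j\bar s/\nu-\nabla\Phi\big(x+(j+1)\bar s/\nu\big)+\nabla\Phi\big(x+j\bar s/\nu\big)$$

has conditional mean zero. It satisfies $\|E_j\|\le\bar Lh^2(1+2\tau/q)$.

Let $c_q=\mathbb E(1+2\tau/q)^2$ and $z=\sqrt{6(2+8c_q)}$. Condition on the start of a cycle. Let $X\bar Lr^2$ be the largest error of $G$ at Step 2 during that cycle. A cycle has at most $\nu^4$ substeps, and $\nu^4h^4=r^4$. Doob's $L^2$ inequality and Lemma B.1 give

$$\mathbb EX^2\le2+8c_q=z^2/6.$$

Put $\delta=\nu^3z\bar Lr^3/2$ and define

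$$V=\Phi(x)-\inf\Phi+\delta\cdot\mathbf 1\{\text{the method has not returned}\},$$

where $x$ is the latest iterate. Suppose $X\le z$. By Lemma B.2, the cycle either completes $\nu^3$ descent steps, or makes only descent steps and then passes the final test. In both cases $V$ falls by at least $\delta$. If $X>z$, then $V$ rises by at most $2\delta X/z\le2\delta X^2/z^2$.

The expected change of $V$ in a cycle is therefore at most $-\frac56\delta+\frac13\delta=-\delta/2$. Since $V\ge0$, the expected number of cycles is at most $2\Delta/\delta+2$. Each cycle has conditional expected length $O(\nu^4+N)$. The expected total is $O(r^{-3}N^{1/4}+N)$.

A returned point has gradient norm at most $\varepsilon/2+\bar Lr^2\le\varepsilon$. It meets the curvature condition by Lemma B.2. ∎

## C Proof of Results in Section 4

### C.1 Technical Lemmas

**Proof of Lemma 4.1.** Cut $[1,R]$ into $2n$ cells of width $16/\sqrt n$. At least $n$ of the open cells contain no given point. Fix a smooth nondecreasing step from $0$ to $1$ that is constant outside $[0,1]$ and has slope at most $2$. Let $\psi$ rise by $1/n$ along a rescaled copy of this step on each of $n$ free cells, and keep it constant elsewhere. Then $\psi'\le1/(8\sqrt n)$ and $|\psi''|\le C$. ∎

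Put $v_j=P^jv_0$ and $\Gamma=2+2/c_1$.

**Lemma C.1.** For $n\le d$ and real $\alpha_j$, we have $\|\sum_{j<n}\alpha_jv_j\|\ge\Gamma^{-n}\sum_{j<n}|\alpha_j|$.

**Proof.** Let $\omega_0,\dots,\omega_{d-1}$ be the standard basis of $\mathbb R^d$, and put $\omega_{-1}=0$. Then $\omega_0=-(c_0/c_1)v_0$ and

$$\omega_{j+1}=c_1^{-1}(P-P_{jj}I)\omega_j-\omega_{j-1}.$$

By induction, $\omega_j$ is a combination of $v_0,\dots,v_j$ whose coefficients have $\ell_1$-norm at most $(1+2/c_1)^{j+1}$. So $v_0,\dots,v_{n-1}$ is a basis of the span of $\omega_0,\dots,\omega_{n-1}$. In this basis, a unit vector has coefficients of $\ell_1$-norm at most $\sum_{j=1}^n(1+2/c_1)^j\le\Gamma^n$. ∎

The next lemma is an elementary form of the classical minimum modulus estimates.

**Lemma C.2.** Let $S\ne0$ be a polynomial of degree at most $n$, and let $\rho>0$. For some $\varrho\in[\rho,2\rho]$,

$$\min_{|z|=\varrho}|S(z)|\ge22^{-n}\max_{|z|=\rho}|S(z)|.$$

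**Proof.** We first show that for every $a\ge0$,

$$\frac1\rho\int_\rho^{2\rho}\log|\varrho-a|\,d\varrho\ge\log\frac{\rho+a}{22}.$$

If $a\ge3\rho$, then $|\varrho-a|\ge(\rho+a)/4$ throughout. If $a<3\rho$, the average is at least $\log(\rho/(2\mathrm e))$, and $8\mathrm e<22$.

Write $S(z)=b\prod_j(z-z_j)$ and sum the inequality over $a=|z_j|$. Some $\varrho$ then satisfies

$$|b|\prod_j\big|\varrho-|z_j|\big|\ge22^{-n}|b|\prod_j(\rho+|z_j|).$$

The left side is at most the minimum in the statement. The right side is at least $22^{-n}$ times the maximum. ∎

### C.2 Proof of Lemma 4.2

Set $\Xi=4\Gamma$, $\rho=(1408\,\Xi^3)^{-4}$ and $\Upsilon=16(88\Gamma/\rho)^2$. Fix smooth compactly supported functions $\sigma$ and $\chi$ on $\mathbb R$, with $\sigma(\zeta)=\zeta$ on $[-1,1]$, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$.

**Separation.** We have $e_t=\sum_{\tau=1}^ts_\tau v_{t-\tau}$. Put $s_\tau=0$ for $\tau\le0$. For $0\le t'<t$, Lemma C.1 and telescoping give

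$$\|e_t-e_{t'}\|\ge\Gamma^{-n}\sum_{\tau=1}^t|s_\tau-s_{\tau-(t-t')}|\ge\Gamma^{-n}\max_{\tau\le t}|s_\tau|.\tag{C.1}$$

**Bumps.** Let $I\subseteq\{1,\dots,n'\}$. Suppose each $e_t$ with $t\in I$ is at distance more than $2w$ from every other $e_{t'}$, including $e_0$. For real $\alpha_t$, define

$$\mathcal B(e,\zeta)=\sum_{t\in I}\alpha_t\,\chi\big(\|e-e_t\|^2/w^2\big)\,w\,\sigma(\zeta/w).$$

This function has property 1. For small $\zeta$, the value $\mathcal B(e_t,\zeta)$ is $\alpha_t\zeta$ if $t\in I$ and zero otherwise. The summands have disjoint supports, so

$$\|D^j\mathcal B\|\le Cw^{1-j}\max_t|\alpha_t|\qquad(j=1,2,3).\tag{C.2}$$

**Case (b).** Take $I=\{t^\circ,\dots,n'\}$, $w=n$ and $\alpha_t=a_t$. By (C.1), the separation is at least $4^n>2n$. So $\mathcal M=\mathcal B$ has all three properties.

**Case (a).** Here the points may be exponentially close. We fit the targets almost exactly by a linear functional and use bumps only for the remainder.

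Let $S(z)=\sum_{\tau=1}^{n'}s_\tau z^\tau$. Cauchy's estimate gives $\max_{|z|=\rho}|S|\ge\rho^p/n$. By Lemma C.2, $|S|\ge44^{-n}\rho^p$ on some circle of radius $\varrho\in[\rho,2\rho]$. The Laurent expansion $1/S=\sum_{j\in\mathbb Z}\gamma_jz^j$ on that circle therefore satisfies

$$|\gamma_j|\le44^n\rho^{-p}\varrho^{-j}.$$

For $j\in\mathbb Z$, put $\kappa_j=\sum_{n/2<t\le n'}a_t\gamma_{j-t}$. Since $S\cdot(1/S)=1$,

$$\sum_{\tau=1}^{n'}s_\tau\kappa_{t-\tau}=a_t\qquad(1\le t\le n').\tag{C.3}$$

Using $p\le n/8$, we obtain

$$|\kappa_j|\le n\,44^n\rho^{-p}(2\rho)^{n/2-p}\le n\,88^n\rho^{n/4}\qquad(j<p),$$

$$|\kappa_j|\le n\,44^n\rho^{-p-n/2}\le(88/\rho)^n\qquad(p\le j<n).$$

Define a linear functional $\ell$ by $\ell(v_j)=0$ for $0\le j<p$ and $\ell(v_j)=\kappa_j$ for $p\le j<n$. Let it vanish on the orthogonal complement of these vectors. Lemma C.1 gives $\|\ell\|\le\Lambda_0:=(88\Gamma/\rho)^n$. Moreover,

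$$\ell(e_t)=\sum_{1\le\tau\le t-p}s_\tau\kappa_{t-\tau}.$$

Let $\alpha_t=a_t-\ell(e_t)$ and $w=\Xi^{-n}$. For $t\le p$, both $a_t$ and $\ell(e_t)$ vanish, so $\alpha_t=0$. For every $t$, (C.3) shows that $\alpha_t$ involves only those $\kappa_j$ with $j<p$. Hence

$$|\alpha_t|\le n^2(88\Xi)^n\rho^{n/4}=n^2\,16^{-n}w^2\le w^2/n^2.$$

Take $I=\{p+1,\dots,n'\}$. By (C.1), the separation is at least $\Gamma^{-n}/n>2w$. By (C.2), the first three derivatives of the resulting $\mathcal B$ are bounded by $C/n^2$.

Finally, put $\Lambda=n^2\Lambda_0$ and

$$\mathcal M(e,\zeta)=\Lambda_0\Lambda^2\,\sigma\Big(\frac{\ell(e)}{\Lambda_0\Lambda}\Big)\sigma\Big(\frac\zeta\Lambda\Big)+\mathcal B(e,\zeta).$$

Property 1 holds because $\sigma(0)=0$. Since $|\ell(e_t)|\le2$, the first term equals $\ell(e_t)\zeta$ at $e_t$ for small $\zeta$, which gives property 2. The $j$-th derivative of the first term is at most $C\Lambda_0\Lambda^{2-j}$, which gives property 3. ∎

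### C.3 Proof of Theorem 4.3

Fix integers $K,k\ge1$. Take $g$ from (4.1), with $d=2k$ and $m=K(d+2)+1$. Consider a deterministic method with at most $K-1$ rounds and at most $B$ corrections. Append a final correction at $y^*(x_{\rm out})$, where $x_{\rm out}$ is its output. We construct $f$ while the method runs.

**Step 1: the form of $f$.** We will choose orthonormal vectors $u_1,\dots,u_J\in\mathbb R^m$ and integers $n_i\ge1$, called *sizes*. Let $\xi_i$ and $e^{(i)}$ be the coordinates of Section 4.2 for $u=u_i$. Put $R_i=1+32\sqrt{n_i}$.

Fix the following smooth functions, with their first three derivatives bounded by $C$.

- $\pi$ is nonincreasing, vanishes on $[0,\infty)$, and has $\pi'=-1$ on $(-\infty,-1]$.
- $\phi_i$ is nondecreasing, is the identity on $[-1,R_i]$, and takes values in $[-2,R_i+1]$.

For a staircase $\psi_i$ from Lemma 4.1 with $n=n_i$, define

$$W_i(\xi,\zeta)=\frac12\int_{\xi-\zeta}^{\xi+\zeta}\psi_i(t)\,dt.$$

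Its first three derivatives involve only $\psi_i,\psi_i',\psi_i''$, so they are bounded by $C$. Also $|W_i|\le|\zeta|$.

The instance is $f=F_0+\dots+F_{J-1}$, where $F_0=\pi(\xi_1)-\phi_1(\xi_1)$ and

$$F_i=\pi(\xi_{i+1})-W_i\big(\xi_i,\phi_{i+1}(\xi_{i+1})\big)+\mathcal M_i\big(e^{(j(i))},\xi_{i+1}\big).$$

Each $\mathcal M_i$ is either zero or a mask from Lemma 4.2. The index $j(i)$ is specified below.

**Step 2: the schedule.** The rounds are divided into *epochs*, and each epoch into *stages*. An epoch ends with its $k$-th round or with a correction, whichever comes first. That round also ends the current stage. Stages are numbered $1,\dots,J-1$ across the whole run.

At the start of stage $i$, the objects $u_1,\dots,u_i$, $n_i$ and $F_0,\dots,F_{i-1}$ are fixed. The vector $u_1$ is arbitrary.

Each epoch begins with *warm-up stages*, of size $1$. A warm-up stage $i$ ends at the first round with $\xi_i(y_t)>1$. Let $p_i$ be its number of rounds. The warm-up stops as soon as, at the end of a stage $i$, some stage $j\le i$ of this epoch satisfies

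$$n_*:=p_j+\dots+p_i\ge4p_j.$$

Call one such $j$ the *carrier* of the epoch. The *age* of a round is counted from the first round of stage $j$, which has age $1$. Let $s_t$ be the increment of $\xi_j$ in the gradient round of age $t$.

The rest of the epoch consists of *main stages*. For $n=2n_*,4n_*,8n_*,\dots$, the ages in $(n/2,n]$ form one stage of size $n$, with one exception. If the first age $t^\circ$ with $|s_{t^\circ}|\ge\Xi^n$ lies in $(n/2,n)$, these ages form two stages of size $n$, namely $(n/2,t^\circ]$ and $(t^\circ,n]$.

As soon as a point is produced, these rules determine whether it ends the stage, and if so, the next size. We put $n_J=1$.

**Step 3: closing a stage.** When the last point of stage $i$ is produced, and before it is queried, we define $F_i$.

Choose $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and to all blocks of all points produced so far. The choice of $m$ permits this.

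For a warm-up stage, take any staircase with $n=1$ and set $\mathcal M_i=0$.

For a main stage of size $n$, let $j(i)=j$ be the carrier. Choose $\psi_i$ with $\psi_i'=0$ at all values of $\xi_i$ seen in the stage. Let $n'+1$ be the age of the stage's last round. For $t\le n'$, let $a_t$ be the value of $\psi_i(\xi_i)$ at age $t$. We take $\mathcal M_i$ from Lemma 4.2, whose hypotheses hold for the following reasons.

- We have $n'<n$, and $n/2<k$ gives $n\le d$.
- Ages $1,\dots,n'$ are consecutive gradient rounds, starting from a point with $\xi_j=0$ and $e^{(j)}=0$. So the transients follow (4.3) with $e_0=0$.
- We have $s_1+\dots+s_{p_j}>1$ and $p_j\le n_*/4\le n/8$. So $|s_p|\ge1/n$ for some $p\le n/8$.
- Before stage $i$ we have $\xi_i=0$, so $a_t=0$. This covers all $t\le n/2$.
- If (a) fails, the first age $t^\circ$ with $|s_{t^\circ}|\ge\Xi^n$ is at most $n'$. It cannot lie in stage $i$, since the stage would have ended there. So it precedes stage $i$, and (b) holds.

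**Step 4: consistency.** Every query is answered using the sum of the $F_i$ defined so far. The oracle is linear in $f$. It therefore suffices to show that $F_i$ contributes zero at $y_0$ and at every point produced before the last round of stage $i$.

At each such point,

$$\xi_{i+1}=0,\qquad\psi_i'(\xi_i)=0,\qquad\mathcal M_i(e^{(j(i))},\zeta)=\psi_i(\xi_i)\,\zeta\quad\text{for small }\zeta.$$

For a warm-up stage, this holds because $\xi_i\le1$. For a main stage, it holds by construction at ages $1,\dots,n'$. At all earlier points, $\xi_i=0$ and $e^{(j(i))}=0$.

The function $F_i$ vanishes identically on the hyperplane $\xi_{i+1}=0$. So its value and all its derivatives along that hyperplane vanish. By (4.2), the only other derivatives that the oracle sees are

$$\partial_{\xi_{i+1}}F_i=-\psi_i(\xi_i)+\psi_i(\xi_i)=0,\qquad\partial_{\xi_i}\partial_{\xi_{i+1}}F_i=-\psi_i'(\xi_i)=0,\qquad\partial^2_{\xi_{i+1}}F_i=0.$$

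The last identity uses that $W_i$ is odd in $\zeta$ and that $\pi$ is flat at $0$. Hence the run just described is the method's run on the final $f$.

**Step 5: the output has a large gradient.** The masks vanish on the graph of $y^*$, so they do not enter $\Phi$. At $x_{\rm out}$ we have $\xi_J=0$. Let $i$ be the least index with $\xi_i<R_i$, and put $W_0(\xi,\zeta)=\zeta$. Then

$$\partial_{\xi_i}\Phi=\pi'(\xi_i)-\partial_\zeta W_{i-1}\big(\xi_{i-1},\phi_i(\xi_i)\big)\phi_i'(\xi_i)-\partial_\xi W_i\big(\xi_i,\phi_{i+1}(\xi_{i+1})\big),$$

where the last term is absent if $i=J$.

For $i>1$ we have $\xi_{i-1}\ge R_{i-1}$. Therefore

$$\partial_\zeta W_{i-1}=\tfrac12\big[\psi_{i-1}(\xi_{i-1}+\zeta)+\psi_{i-1}(\xi_{i-1}-\zeta)\big]\ge\tfrac12.$$

For $i=1$ this derivative is $1$. Either $\xi_i\le-1$ and $\pi'(\xi_i)=-1$, or $\phi_i'(\xi_i)=1$. In both cases the first two terms sum to at most $-1/2$.

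Since $0\le\psi_i'\le1/8$, we have $\partial_\xi W_i=\frac12[\psi_i(\xi+\zeta)-\psi_i(\xi-\zeta)]\ge-1/4$ for all $\zeta\ge-2$. It follows that

$$\|\nabla\Phi(x_{\rm out})\|\ge1/4.\tag{C.4}$$

**Step 6: the gap.** We have $\Phi(0)=0$ and $\inf\Phi\ge-\mathcal G$, where $\mathcal G=\sum_{i=1}^J(R_i+1)$.

Suppose no carrier exists at the end of warm-up stage $i$. For the stages $j\le i$ of that epoch, the sums $\Sigma_j=p_j+\dots+p_i$ satisfy $p_j>\Sigma_j/4$. So $\Sigma_{j+1}<\frac34\Sigma_j$. These sums lie in $[1,k]$, so an epoch has at most $2+\log_{4/3}k$ warm-up stages.

The main sizes in an epoch double, stay below $2k$, and occur at most twice each. Each epoch therefore contributes at most $C\sqrt k$ to $\mathcal G$. There are at most $\min\{K,K/k+B+1\}$ epochs. For an absolute constant $C_1$, we get

$$J\le\mathcal G\le C_1\sqrt k\,\min\{K,\ K/k+B+1\}.\tag{C.5}$$

**Step 7: smoothness.** A unit direction in $y$ has components satisfying $\sum_i(\dot\xi_i^2+\|\dot e^{(i)}\|^2)\le1$. The third derivative of $f$ along it is bounded in absolute value by

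$$C\sum_i\big(|\dot\xi_i|+|\dot\xi_{i+1}|\big)^3+C\sum_{i\text{ main}}n_i^{-2}\big(\|\dot e^{(j(i))}\|+|\dot\xi_{i+1}|\big)^3.$$

Each carrier serves one epoch, in which $\sum n_i^{-2}\le C$ over the main stages. So this expression is at most $C$.

The same argument applies to the second derivative, and to the first with the Cauchy–Schwarz inequality. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. Hence

$$\|D^3f\|\le C_2,\qquad\|D^2f\|\le C_2\Upsilon^{2k},\qquad\|Df\|\le C_2\Upsilon^{2k}\sqrt J,\tag{C.6}$$

with $C_2$ an absolute constant.

**Step 8: rescaling.** Put

$$\eta=\frac{L_{f,3}}{C_2},\qquad\lambda=\sqrt{\frac{8\varepsilon}\eta},\qquad\bar T=\frac\Delta{\eta\lambda^3},\qquad k_0=\Big\lfloor\frac{\log(1/\lambda)}{8\log\Upsilon}\Big\rfloor.$$

Then $\bar T=\Theta(\varepsilon^{-1.5})$ and $k_0=\Theta(\log(1/\varepsilon))$.

Let $f_\lambda(y)=\eta\lambda^3f(y/\lambda)$, and keep the same $g$. Gradient descent on (4.1) is linear in $(x,y)$. A method run on $(f_\lambda,g)$ thus becomes a method run on $(f,g)$ after its points are divided by $\lambda$. Apply Steps 1–7 to that method. By (C.4), the original method's output has hypergradient norm at least $\eta\lambda^2/4=2\varepsilon$.

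Suppose that $k\le k_0$ and $\mathcal G\le\bar T$. Then the gap of the scaled instance is at most $\Delta$, and $y^*(0)=0$. Since $\Upsilon^{2k}\le\lambda^{-1/4}$ and $J\le\bar T$, (C.6) gives

$$\|D^3f_\lambda\|\le L_{f,3},\qquad\|D^2f_\lambda\|=O(\lambda^{3/4}),\qquad\|Df_\lambda\|=O(\lambda^{1/4}).$$

So Assumptions 2.1 and 2.2 hold for all small $\varepsilon$.

It remains to choose $k$ and $K$. Let

$$k_1=\min\Big\{k_0,\ \Big\lfloor\Big(\frac{\bar T}{2C_1(B+1)}\Big)^2\Big\rfloor\Big\}.$$

If $k_1\ge1$, take $k=k_1$ and $K=\lfloor\bar T\sqrt k/(2C_1)\rfloor$. If $k_1=0$, take $k=1$ and $K=\lfloor\bar T/C_1\rfloor$. In both cases (C.5) gives $\mathcal G\le\bar T$.

Every deterministic method with fewer than $K$ rounds and at most $B$ corrections therefore fails on some admissible instance. In both cases, $K$ is at least a constant multiple of

$$\varepsilon^{-1.5}\max\Big\{1,\ \min\Big\{\sqrt{\log(1/\varepsilon)},\ \frac{\varepsilon^{-1.5}}{B+1}\Big\}\Big\}.\qquad∎$$
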